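# Perpetual Flow Through Networks with Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with gains and finite capacities is operated period after period with unchanging data, the stock left by each period opening the next. Can it be kept running forever from a given opening stock? We prove that, when the gains are positive and surplus may be discarded, a network that can be run forever can be run by an eventually periodic flow. With $d$ stocks, the period is at most $2^{O(d^3)}$, whatever the gains, capacities and demands. It follows that the question is decidable for rational data, even with exact conservation and gains of either sign. The procedure is:

1. Try to operate the network for $n$ periods, and stop if this is impossible.
2. Try to reach in $n$ periods a stock that reproduces itself in $n$ more, and stop if this is possible.
3. Otherwise increase $n$ and repeat.

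We prove that it terminates, but give no bound on its running time. The least-cost question behaves differently. For every rational discount factor in $(0,1)$ there is one fixed network, with exact conservation, for which it is undecidable whether a given opening stock permits perpetual operation within a given budget.

---

MANY APPLICATIONS of networks with gains concern a single operation repeated through time. Jewell [11] formulated warehousing with breeding or evaporation, financial budgeting, and catering with losses in this way. He suggested handling dynamic flow by making one copy of the network for each period.

That construction needs a last period, and a herd, a reservoir or an endowment has none. A plan for a fixed horizon may succeed only by consuming the stock on which later periods depend. Gains make this hard to detect, since an arbitrarily small shortage can be multiplied until it becomes fatal.

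This paper determines what can be decided when the horizon is removed. Feasibility always has a finite proof, which is a periodic plan for the network or for a doubled version of it. The ability to stay within a discounted budget need not have one.

## DYNAMIC FLOW PROBLEMS

For unit gains, Ford and Fulkerson [7] obtained maximal dynamic flows by repeating a static flow. Orlin [14, 15] solved infinite-horizon problems of maximum throughput and least average cost, also for unit gains. His models require conservation only from some period onward, and do not prescribe the opening stock.

With gains, the static least-cost problem has a strongly polynomial algorithm [6]. Finite horizons were studied by Groß and Skutella [9] and by Chen et al. [5], who give NP-hardness results and approximation schemes. These results do not say whether a network that survives a long horizon survives forever.

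Repeated linear constraints of arbitrary form are studied in program verification [2]. Whether an infinite run exists from *some* real starting point has recently been shown decidable [18]. For our networks that question is easy, because averaging a perpetual flow gives a stationary one. The difficulty lies in the prescribed starting point. For general constraints, that version contains the Positivity Problem for linear recurrences [16]. We know of no earlier periodicity theorem or decision procedure for it on networks with gains.

## PERPETUAL FLOW WITH GAINS

One period is described by a finite network $\mathcal N$. Its node set $V$ contains a set $I$ of $d$ *opening nodes* and a disjoint copy $I'=\{i':i\in I\}$ of *closing nodes*. A branch $e$ has a tail $u(e)$, a head $v(e)$, a nonzero gain $K_e$, and a finite capacity $M_e$. A node $v$ has a supply $b_v$, which is negative for a demand. Under a flow $0\le X\le M$, the net receipts at $v$ are

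$$g_v(X)=b_v+\sum_{e:\,v(e)=v}K_eX_e-\sum_{e:\,u(e)=v}X_e. \tag{1}$$

*Primal problem.* The flow $X$ *carries* the stock $s\in\mathbb R^I$ to the stock $s'\in\mathbb R^I$ if

$$s_i+g_i(X)\ge0,\qquad g_{i'}(X)\ge s'_i\quad(i\in I),\qquad g_v(X)\ge0\quad(v\notin I\cup I'). \tag{2}$$

We then write $s\to s'$. This is the model *with disposal*. The model with *exact conservation* has equalities in (2).

A *perpetual flow from $s$* is a sequence $X(0),X(1),\dots$ in which $X(t)$ carries $s(t)$ to $s(t+1)$, with $s(0)=s$. We always take $s_i(t+1)=g_{i'}(X(t))$, so that the stocks are bounded. The flow is *eventually periodic*, with period $P$, if $X(t+P)=X(t)$ for all large $t$.

Let $\mathcal N^n$ be the network formed from $n$ copies of $\mathcal N$ by identifying the closing nodes of each copy with the opening nodes of the next, and adding their supplies. It again has $d$ opening nodes. We write $s\to_n s'$ for carrying in $\mathcal N^n$.

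*Dual problem.* A *price vector* is a vector $y\ge0$ on the nodes. Its restrictions to $I$ and $I'$, both regarded as vectors in $\mathbb R^I$, are denoted $y^-$ and $y^+$. Put

$$c(y)=\max_{0\le X\le M}y\cdot g(X)=b\cdot y+\sum_eM_e\max\bigl(0,K_ey_{v(e)}-y_{u(e)}\bigr). \tag{3}$$

In Jewell's terminology, $e$ is *inactive*, *active* or *hyperactive* according as $K_ey_{v(e)}-y_{u(e)}$ is negative, zero or positive. A flow *conforms* to $y$ if inactive branches are empty and hyperactive branches are saturated. These are exactly the flows attaining the maximum in (3).

With disposal, linear programming duality gives

$$s\to s'\quad\Longleftrightarrow\quad y^-\cdot s+c(y)\ge y^+\cdot s'\ \text{ for all }y\ge0. \tag{4}$$

Likewise, $s$ can be carried to some stock exactly when this inequality holds for all $y\ge0$ with $y^+=0$.

The results are as follows. Capacities are finite in all three.

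**THEOREM 1.** *Let the gains be positive and let disposal be allowed. The data may be any real numbers. If there is a perpetual flow from $s$, then there is an eventually periodic flow from $s$ with period at most $2^{O(d^3)}$.*

**THEOREM 2.** *For rational data and gains of either sign, it is decidable whether there is a perpetual flow from a given rational stock. This holds both with disposal and with exact conservation.*

**THEOREM 3.** *For every rational $\delta\in(0,1)$ there is a fixed network, with rational data, positive gains, exact conservation and rational unit costs $C_e$, for which the following question is undecidable. Given a rational stock $s$ and a rational budget $\kappa$, is there a perpetual flow from $s$ with $\sum_t\delta^t\,C\cdot X(t)\le\kappa$? This remains so when $s$ is known to admit a perpetual flow.*

They are proved in Appendices A, B and C respectively.

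## SOLUTION TECHNIQUES

If no perpetual flow exists, compactness shows that some finite horizon is already infeasible. The task is to recognize the other case. An averaged, stationary flow does not suffice, since it may be unreachable from $s$. With unit gains one can replace prices by cuts, of which each period has finitely many. With general gains, the relevant prices are products of gains along paths that may extend arbitrarily far into the future.

Our proof follows these prices through time. Because a branch has only two ends, $c$ is submodular when the gains are positive. Optimal prices can therefore be selected by an order-preserving rule, as in Topkis [17]. The central step, Lemmas 3 and 8, shows that the leading prices can be kept between two constant multiples of a single geometric sequence. After rescaling, they converge to a periodic pattern by a theorem of nonlinear Perron–Frobenius theory [1].

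Although the prices only converge, complementary slackness eventually fixes some flows exactly. The network then tears into two parts. The first can be rescaled so that cuts suffice. The second has fewer stocks, and is treated by induction.

## THE PERPETUAL-FLOW ALGORITHM

**Step 1.** If the gains are positive and disposal is allowed, leave the problem as it is. Otherwise replace it by its double, defined in Appendix B, which has both properties. Set $n=1$.

**Step 2.** Test by linear programming whether $s\to_n s'$ for some $s'$. If not, stop: there is no perpetual flow.

**Step 3.** Test by linear programming whether $s\to_n\bar s$ and $\bar s\to_n\bar s$ for some $\bar s$. If so, stop: there is a perpetual flow.

**Step 4.** Increase $n$ by one and return to Step 2.

## COMPUTATIONAL EXTENSIONS

Seasonal data are covered by treating a full cycle as one period. Integer transit times are covered by adding stocks for flow in transit. Lower bounds on branch flows may be moved into the supplies.

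In the setting of Theorem 1, with rational data, the least discounted cost can be computed to any prescribed accuracy. Minimizing cost in Step 2 and subtracting a bound on the omitted tail gives lower bounds, which converge to the optimum by compactness. Minimizing the cost of the periodic plan in Step 3 gives upper bounds. These come arbitrarily close to the optimum, because one can follow an optimal flow for any number of periods and then apply Theorem 1.

The proof does not bound the time before the flow becomes periodic. The complexity of the problem in Theorem 2 is therefore left open.

## PROBLEM EXAMPLES

*A breeding stock.* Let $X\le s$, $0\le X\le1$, and $s'\le2X-1$. The stock $1$ lasts forever, while $1-2^{-n}$ lasts exactly $n+1$ periods. Thus no horizon determined by the network alone settles feasibility.

*A ring of ponds.* Each of $d$ ponds can send at most one unit to a market that demands one unit per period. It can also send at most one unit, with gain 2, to the next pond in the next period. The total stock $\sigma$ obeys $\sigma'\le2(\sigma-1)$, so it must never fall below 2. From $(2,0,\dots,0)$ the flow is forced and has period $d$. A stationary flow exists from $(2/d,\dots,2/d)$, but for $d>1$ it cannot be reached.

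*Evaporation without disposal.* A single storage branch of gain $1/2$, with exact conservation and opening stock 1, forces $X(t)=2^{-t}$. Disposal is therefore needed in Theorem 1.

*Branches with three ends.* Let $0\le X_i\le2$ and $X_i\le s_i$ for $i=1,2$, and let each stock breed into both:

$$s_1'\le\tfrac54X_1+\tfrac34X_2-1,\qquad s_2'\le\tfrac34X_1+\tfrac54X_2-1.$$

Again $\sigma'\le2(\sigma-1)$. From $(3/2,1/2)$ nothing can be discarded, and the only perpetual flow is $X(t)=(1+2^{-t-1},\,1-2^{-t-1})$. Thus Theorem 1 fails if a variable may enter three conservation constraints.

## APPENDIX A. PROOF OF THE PERIODICITY THEOREM

In this appendix gains are positive, disposal is allowed, and some perpetual flow exists. We write $\wedge$ and $\vee$ for coordinatewise minimum and maximum, $\mathbf 1$ for a vector of ones, and $\|\cdot\|$ for the maximum norm. A strict inequality between vectors holds in every coordinate. All definitions apply equally to $\mathcal N^n$, whose function (3) is denoted $c_n$.

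Since $K_e>0$, every term of (3) is submodular:

$$c(y\wedge\tilde y)+c(y\vee\tilde y)\le c(y)+c(\tilde y). \tag{5}$$

Let $S_n$ be the set of stocks that can be carried through $n$ periods. By compactness, $S=\bigcap_n S_n$ is the set of stocks with a perpetual flow. These sets are closed and convex, and are preserved by increasing a stock. Choose $H$ with $|g_i(X)|\le H$ for all $i\in I$ and all flows. Then each of these sets is its intersection with $[-H,H]^I$ plus the nonnegative orthant.

For $z\ge0$ define

$$W_n(z)=\max_{s\in S_n}(-z\cdot s)=\min\{c_n(y):y\ge0,\ y^-=z,\ y^+=0\}, \tag{6}$$

the second equality being duality. By compactness, $W_n$ decreases to

$$W(z)=\max_{s\in S}(-z\cdot s),$$

which is continuous and sublinear. Partial minimization preserves submodularity, so $W_n$ and $W$ are submodular. The networks $\mathcal N$ and $\mathcal N^n$ have the same $S$ and $W$.

The *excess* of a price vector is

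$$E(y)=c(y)+W(y^+)-W(y^-).$$

On $\mathcal N^n$ it is the sum of the excesses of the $n$ periods. Call $y$ *optimal* if $E(y)=0$. Call $z\ge0$ *binding* at $s\in S$ if $z\cdot s+W(z)=0$. The vectors binding at $s$ form a convex cone.

A flow is *stationary* if it carries some stock to itself. Any limit point of the averages of a perpetual flow is stationary. A *ceiling of rate* $\rho>0$ is a price vector $w>0$, with $w^+=\rho w^-$, to which some stationary flow conforms. Positive multiples of ceilings are ceilings. A ceiling $w$ of $\mathcal N$ gives the ceiling $(w,\rho w,\dots,\rho^{n-1}w)$ of $\mathcal N^n$, which we also call $w$.

**LEMMA 1.** *(a) There is a ceiling of rate 1. (b) The set of rates of ceilings is closed in $(0,\infty)$. (c) If $w$ is a ceiling and $y^-\le w^-$, then $E(y\wedge w)\le E(y)$.*

(a) Stationarity means that $g_v(X)\ge0$ off $I\cup I'$ and $g_i(X)+g_{i'}(X)\ge0$ for $i\in I$. Maximize $\mathbf 1\cdot g(X)$ under these constraints. Their multipliers form a price vector $y$ with $y^+=y^-$, and the maximizing flow conforms to $\mathbf 1+y$.

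(b) A flow $X$ conforms to $w$ exactly when $K_ew_{v(e)}\le w_{u(e)}$ for every unsaturated branch, and the reverse inequality holds for every nonempty branch. Only finitely many such systems arise from stationary flows. Each, together with $w^+=\rho w^-$, is linear in $\log w$ and $\log\rho$. The possible values of $\log\rho$ therefore form a finite union of projections of polyhedra.

(c) Let the stationary flow $\bar X$ conform to $w$. Suppose first that $y$ is a price vector on $\mathcal N^n$ with $y^+=0$. Then $(y\vee w)-w$ is nonnegative and vanishes at the opening and closing nodes. At all other nodes the repeated flow $\bar X$ has nonnegative receipts. Hence $c_n(y\vee w)\ge(y\vee w)\cdot g(\bar X)\ge c_n(w)$, and (5) gives

$$c_n(y\wedge w)\le c_n(y)\qquad\text{if }y^-\le w^-,\ y^+=0. \tag{7}$$

For general $y$, append a minimizer in (6) for $W_n(y^+)$ and apply (7). This gives

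$$c(y\wedge w)+W_n((y\wedge w)^+)\le c(y)+W_n(y^+).$$

Now let $n\to\infty$. ∎

**LEMMA 2.** *(a) The excess is nonnegative. For every $z\ge0$, the optimal vectors with $y^-=z$ form a nonempty closed convex set. (b) If $y,\tilde y$ are optimal and $y^-\le\tilde y^-$, then $y\wedge\tilde y$ and $y\vee\tilde y$ are optimal. (c) Along any perpetual flow, if $y$ is optimal and $y^-$ is binding at $s(t)$, then $X(t)$ conforms to $y$ and $y^+$ is binding at $s(t+1)$.*

(a) By (6), $W_{n+1}(z)=\min\{c(y)+W_n(y^+):y^-=z\}$. Taking the infimum over $n$ shows that $\inf\{E(y):y^-=z\}=0$. By Lemma 1 we may restrict $y$ to lie below a large ceiling, so the infimum is attained. For fixed $y^-$, the excess is convex and continuous.

(b) The two new vectors have opening prices $y^-$ and $\tilde y^-$. By submodularity of $c$ and $W$, their excesses have sum at most zero.

(c) By (2),

$$0=y^-\cdot s(t)+c(y)+W(y^+)\ge\bigl[c(y)-y\cdot g(X(t))\bigr]+\bigl[y^+\cdot s(t+1)+W(y^+)\bigr].$$

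Both brackets are nonnegative, so both vanish. ∎

The growth of optimal prices is measured by

$$a_n=\sup\{\|y^+\|:\ y\text{ optimal on }\mathcal N^n,\ y^-=\mathbf 1\}\in[0,\infty].$$

**LEMMA 3.** *If $0<\rho<1$ and $a_T<\rho^T$ for some $T\ge1$, then there is a ceiling of rate $\rho$.*

For $n>T$, minimize $c_n(y)$ subject to $y^-=\mathbf 1$, $y^+=\rho^n\mathbf 1$, and $y\ge\rho^n\mathbf 1$. This is a linear program. It is bounded by (4), applied to a stationary flow. Let $y^{[n]}$ be a solution.

A feasible vector is obtained from a minimizer for $W_n(\mathbf 1)$ by raising every price to at least $\rho^n$. This changes $c_n$ by $O(n\rho^n)$. Hence $E(y^{[n]})\to0$, and the excess of its first $T$ periods also tends to zero.

For large $n$, all prices of $y^{[n]}$ at the end of the first $T$ periods are less than $\rho^T$. Otherwise, truncate those periods by a ceiling of rate 1 that is at least $\mathbf 1$. By Lemma 1(c), a subsequence of the truncations converges to an optimal vector on $\mathcal N^T$ with opening prices $\mathbf 1$ and closing norm at least $\rho^T$. This contradicts the hypothesis.

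Fix such an $n$. The optimality conditions for $y^{[n]}$ supply a conforming flow on $\mathcal N^n$ with nonnegative receipts at every node other than the opening and closing nodes. Let $y(k)$ and $X(k)$ be the prices and flow in period $k$. As in Perron's method for supersolutions, we take a minimum of translates:

$$w_v=\min_{0\le k<n}\rho^{-k}y_v(k)>0\qquad(v\in V).$$

Let $k_v$ be the *last* $k$ attaining this minimum. For $i\in I$, the price of stock $i$ at time $k$, divided by $\rho^k$, is 1 at $k=0$ and $k=n$, and is smaller at $k=T$. Its minimum is thus attained only at intermediate times. Consequently $w_{i'}=\rho w_i$ and $k_{i'}=k_i-1$.

Consider a branch $e$ with tail $u$ and head $v$. We claim that a value $\bar X_e$ conforming to $w$ can be chosen with

$$X_e(k_v)\le\bar X_e\le X_e(k_u).$$

- If $e$ is inactive for $w$, it is inactive in period $k_v$. Take $\bar X_e=0$.
- If $e$ is hyperactive for $w$, it is hyperactive in period $k_u$. Take $\bar X_e=M_e$.
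- If $e$ is active for $w$, we need only $X_e(k_v)\le X_e(k_u)$. This is clear when $k_u=k_v$. When $k_u<k_v$, we have $\rho^{-k_v}y_u(k_v)>w_u$, so $e$ is empty in period $k_v$. When $k_u>k_v$, it is similarly saturated in period $k_u$.

It follows that $g_v(\bar X)\ge g_v(X(k_v))$ for every $v$. This is nonnegative off $I\cup I'$. For $i\in I$,

$$g_i(\bar X)+g_{i'}(\bar X)\ge g_i(X(k_i))+g_{i'}(X(k_i-1))\ge0.$$

So $\bar X$ is stationary and $w$ is a ceiling. ∎

Call a stock *good* if it has an eventually periodic flow. Call a network *balanced* if all its branches are active for some $Y>0$ with $Y^+=\lambda Y^-$, where $0<\lambda\le1$.

**LEMMA 4.** *In a balanced network every stock in $S$ is good, with period at most $2^{O(d^2)}$.*

For $A,B\subseteq I$, put $s[A]=\sum_{i\in A}Y_is_i$ and

$$\ell(A,B)=\min\{c(Y\mathbf 1_U):U\subseteq V,\ U\cap I=A,\ U\cap I'=B'\}.$$

Here $Y\mathbf 1_U$ equals $Y$ on $U$ and zero elsewhere. By (5), $\ell$ is submodular in the pair $(A,B)$.

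Write a price vector on $\mathcal N^n$ as the coordinatewise product of $(Y,\lambda Y,\dots,\lambda^{n-1}Y)$ with some $h\ge0$. As all branches are active for $Y$, each branch term of (3) is a nonnegative multiple of $\max(0,h_{v(e)}-h_{u(e)})$. Every term of (4) is therefore the integral, over $\theta>0$, of its value with $h$ replaced by the indicator of $\{h>\theta\}$. Hence $s\to_n s'$ exactly when every *walk* $A_0,\dots,A_n$ of subsets of $I$ satisfies

$$s[A_0]+\sum_{k<n}\lambda^k\ell(A_k,A_{k+1})\ge\lambda^ns'[A_n]. \tag{8}$$

Fix a perpetual flow with stocks $s(t)$. For a period $P$ to be chosen, take a subsequence along which all the averages $J^{-1}\sum_{j<J}s(k+jP)$ converge. Their limits satisfy $\bar s(k+P)=\bar s(k)$ and $\bar s(k)\to\bar s(k+1)$. It suffices to prove $s(0)\to_n\bar s(n)$ for some $n$.

Call a walk *safe* if $s(k)[A_k]\ge\bar s(k)[A_k]$ for some $k$. A safe walk satisfies (8) for the pair $s(0),\bar s(n)$. To see this, add the inequality for $s(0)\to_k s(k)$ to $\lambda^k$ times that for $\bar s(k)\to_{n-k}\bar s(n)$.

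A *lattice* will mean a family of sets closed under union and intersection. A nonempty lattice is determined by its least member and, for each element, the least member containing that element, if there is one. So an $m$-element set carries $2^{O(m^2)}$ lattices.

*Case $\lambda<1$.* Let $f(A)$ be the minimum of $\sum_k\lambda^k\ell(A_k,A_{k+1})$ over infinite walks from $A$. Then $f(A)=\min_B(\ell(A,B)+\lambda f(B))$. By (8), $s[A]+f(A)\ge0$ for all $s\in S$.

Let $\mathcal T_k$ be the family of $k$th terms of the infinite walks with

$$s(0)[A_0]+\sum_j\lambda^j\ell(A_j,A_{j+1})=0.$$

The left side is nonnegative and submodular, so each $\mathcal T_k$ is a lattice. Also $B\in\mathcal T_{k+1}$ exactly when $f(A)=\ell(A,B)+\lambda f(B)$ for some $A\in\mathcal T_k$. Thus the sequence $\mathcal T_k$ is periodic from some time $T$, with a period $P\le2^{O(d^2)}$. We use this $P$.

For $A\in\mathcal T_k$, inequality (8) gives $s(k)[A]\le-f(A)$, and so equality holds. Therefore $\bar s(T)[A]=s(T)[A]$ for $A\in\mathcal T_T$. Every walk with $A_T\in\mathcal T_T$ is safe.

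For any other walk, the left side of (8) equals

$$\bigl(s(0)[A_0]+f(A_0)\bigr)+\sum_{k<n}\lambda^k\bigl(\ell(A_k,A_{k+1})+\lambda f(A_{k+1})-f(A_k)\bigr)-\lambda^nf(A_n).$$

All terms in parentheses are nonnegative. Either the first of them or one with $k<T$ is positive. The expression is therefore at least $\eta-\lambda^nf(A_n)$, where $\eta>0$ does not depend on the walk or on $n$. So (8) holds for large $n$.

*Case $\lambda=1$.* Choose $\hat s$ with $\hat s\to\hat s$. The reduced weight $\hat s[A]+\ell(A,B)-\hat s[B]$ is nonnegative and submodular. Let $Z$ be the relation consisting of the pairs of reduced weight zero. It is a lattice on $I\cup I'$, and so is each power $Z^k$ under composition. There are thus at most $2^{O(d^2)}$ distinct powers, and some $P\le2^{O(d^2)}$ has $Z^{2P}=Z^P$. We use this $P$.

Suppose a walk violates (8) for $s(0),\bar s(n)$. Its total reduced weight is bounded independently of $n$, so only boundedly many of its steps lie outside $Z$. For large $n$ it has $2^d$ consecutive steps in $Z$. Some term $A=A_k$ then satisfies $(A,A)\in Z^m$ with $m\ge1$, and hence $(A,A)\in Z^{mP}=Z^P$.

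There is thus a closed walk at $A$ of length $P$ and weight zero. By (8), $s(t+P)[A]\le s(t)[A]$ for every $t$. It follows that $s(k)[A]\ge\bar s(k)[A]$. The violating walk is safe, a contradiction. ∎

We now prove by induction on $d$ that every stock in $S$ is good. When $d=0$, one repeats $X(0)$. In the remaining lemmas $d\ge1$, and the assertion is assumed for all networks with fewer stocks.

**LEMMA 5.** *The stock $s$ is good if some perpetual flow from $s$ has either of the following properties from some period onward.*

*(a) It is constant on each branch between a set $U\subseteq V$ and its complement, where $U\cap I'=(U\cap I)'$ and $\varnothing\ne U\cap I\ne I$.*

*(b) It conforms to a price vector $Y$ with $Y^+=\lambda Y^-\ne0$, where $0<\lambda\le1$.*

In case (a), move the constant flows into the supplies. The network falls into two parts, each with fewer stocks and each with a perpetual flow from its current stock. Continue in each part with an eventually periodic flow.

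In case (b), do the same with all branches that are not active. No remaining branch joins the support of $Y$ to its complement. The part on the support is balanced, so Lemma 4 applies to it. The other part has fewer stocks. ∎

**LEMMA 6.** *Every interior point $s$ of $S$ is good.*

Take a perpetual flow $X(t)$ from $s(0)=s-\varepsilon\mathbf 1$, with $\varepsilon>0$. By duality,

$$\mu:=\max\{\nu:\bar s\to\bar s+\nu\mathbf 1\text{ for some }\bar s\}=\min\{c(Y):Y\ge0,\ Y^+=Y^-,\ \mathbf 1\cdot Y^-=1\}.$$

Since a stationary flow exists, $\mu\ge0$.

*Case $\mu>0$.* Let $\bar s$ attain the maximum, and let $L>0$ bound every $\|\bar s-s(t)\|$. Put

$$\theta_0=\min(1,\varepsilon/L),\qquad\theta_{t+1}=\min(1,(1+\mu/L)\theta_t),\qquad q(t)=(1-\theta_t)s(t)+\theta_t\bar s.$$

Then $q(0)\le s$. By convexity, $q(t)$ can be carried to

$$q(t+1)+\theta_t\mu\mathbf 1-(\theta_{t+1}-\theta_t)(\bar s-s(t+1))\ge q(t+1).$$

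After finitely many periods $q(t)=\bar s$, so $s$ is good.

*Case $\mu=0$.* Let $Y$ attain the minimum. We use the value-loss inequality of turnpike theory [12]:

$$0\le c(Y)-Y\cdot g(X(t))\le Y^-\cdot(s(t)-s(t+1)).$$

The middle terms have finite sum. Therefore, on each branch not active for $Y$, the distances of $X_e(t)$ from its conforming value have finite sum. The same inequality shows that every stationary flow conforms to $Y$.

Fix those branches at their conforming values in all periods $t\ge T$. Let $\tilde c_n$ be the function (3) of this restricted $n$-period network, and let $\tilde X$ be $X$ with those flows reset. Choose a ceiling $w\ge\mathbf 1$ of rate 1. Its stationary flow obeys the restriction. The proof of (7) therefore applies to $\tilde c_n$ and to every nonnegative multiple of $w$.

Given $y\ge0$ with $y^+=0$, put $m=\mathbf 1\cdot y^-$ and $\tilde y=y\wedge mw$. Then $\tilde y^-=y^-$, and

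$$\tilde c_n(y)\ge\tilde c_n(\tilde y)\ge\tilde y\cdot g(\tilde X)\ge\tilde y\cdot g(X)-m\eta_T\ge-y^-\cdot s+m(\varepsilon-\eta_T).$$

Here $\eta_T$ is a constant times the tail, from $T$ onward, of the finite sums just found. It is independent of $n$ and $y$, and tends to zero.

Choose $T$ with $\eta_T\le\varepsilon$. By duality, the restricted network carries $s$ through every finite horizon. By compactness it has a perpetual flow from $s$, and Lemma 5(b) applies. ∎

**LEMMA 7.** *Let $s\in S$. Either $s$ is good, or, after advancing along a perpetual flow and replacing $\mathcal N$ by $\mathcal N^p$ for some $p\le2^d$, the following holds:*

*(F) Some $z>0$ is binding at the current stock, and every $z>0$ is the opening of an optimal $y$ with $y^+>0$.*

For $A\subseteq I$, take $z\ge0$ with support $A$. Let $U(A)$ be the union of the supports of the optimal vectors with opening $z$. By convexity, one such vector has support exactly $U(A)$.

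If the support of $z$ is contained in that of $\tilde z$, a positive multiple of $z$ lies below $\tilde z$. Positive multiples of optimal vectors are optimal. Lemma 2(b) therefore shows that $U(A)$ depends only on $A$ and increases with $A$.

Let $A_0$ be the largest support of a vector binding at $s$, and put $A_{t+1}=\{i:i'\in U(A_t)\}$. Fix a perpetual flow from $s$. By Lemma 2(c) and induction on $t$, some vector with support $A_t$ is binding at $s(t)$, and $X(t)$ conforms to a price vector with support $U(A_t)$. Choose $T\ge1$ and $1\le p\le2^d$ with $A_{T+p}=A_T$.

If $A_T=I$, then (F) holds for $\mathcal N^p$ at $s(T)$.

Suppose $\varnothing\ne A_T\ne I$. The sets $U(A_T),\dots,U(A_{T+p-1})$ fit together into a node set $U$ of $\mathcal N^p$. From time $T$ onward, branches entering $U$ are saturated and branches leaving it are empty. Lemma 5(a) applies to $\mathcal N^p$.

Suppose finally that $A_T=\varnothing$. By Lemma 6, it is enough to show that $s\to_T s'$ for an interior point $s'$ of $S$. If there is none, separate the reachable stocks from the interior of $S$. This gives $z\ne0$ with $z\cdot s'\le\inf_{\tilde s\in S}z\cdot\tilde s$ whenever $s\to_Ts'$. As stocks in $S$ can be increased freely, $z\ge0$, and the infimum is $-W(z)$.

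Duality now gives a price vector $y$ on $\mathcal N^T$ with $y^+=z$ and $y^-\cdot s+c_T(y)\le-W(z)$. Equivalently,

$$\bigl[y^-\cdot s+W(y^-)\bigr]+E(y)\le0.$$

So $y^-$ is binding at $s$, and every period of $y$ is optimal. The support of $z$ is then contained in $A_T=\varnothing$, a contradiction. ∎

The last lemma uses a published theorem. A map $G$ is *subhomogeneous* if $G(\theta z)\ge\theta G(z)$ for $0<\theta<1$.

> (Akian, Gaubert, Lemmens and Nussbaum [1, Theorem 2.1].) Let $G:\mathbb R_+^d\to\mathbb R_+^d$ be continuous, order-preserving and subhomogeneous. If the orbit of $z$ is bounded, there is $P\le3^d$ such that $G^{kP}(z)$ converges, as $k\to\infty$, to a fixed point of $G^P$.

**LEMMA 8.** *If (F) holds at $s$, then $s$ is good.*

*The critical rate.* Take an optimal $y$ with $y^-=\mathbf 1$ and $y^+\ge\gamma\mathbf 1$, where $\gamma>0$. By Lemma 2(b), every $z\ge\theta\mathbf 1$ opens an optimal vector with closing prices at least $\theta\gamma\mathbf 1$. Hence $a_n\ge\gamma^n$, and

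$$\rho=\min\bigl(1,\ \inf_{n\ge1}a_n^{1/n}\bigr)>0.$$

There is a ceiling $w$ of rate exactly $\rho$. For $\rho=1$ this is Lemma 1(a). For $\rho<1$, Lemma 3 gives ceilings of all rates in $(\rho,1)$, and Lemma 1(b) applies.

*The price map.* For $z>0$, consider the optimal vectors $y\le w$ with $y^-=z\wedge w^-$. By Lemmas 1(c) and 2, they form a nonempty compact set closed under $\vee$. Let $\Gamma(z)$ be its greatest element. By (F) and truncation, $\Gamma(z)^+>0$. Lemma 2(b) gives

$$y\text{ optimal},\quad y\le w,\quad y^-\le z\quad\Longrightarrow\quad y\le\Gamma(z). \tag{9}$$

It follows that $\Gamma$ is order-preserving and subhomogeneous.

Following [4], extend it to $z\ge0$ by the coordinatewise infimum $\inf\{\Gamma(\tilde z):\tilde z>z\}$. For $z>0$ this agrees with $\Gamma(z)$, since $\Gamma(z/\theta)\le\Gamma(z)/\theta$ for $0<\theta<1$. The extension is order-preserving, subhomogeneous and upper semicontinuous. It is lower semicontinuous because $z_n\to z$ implies $z_n\ge\theta z$ for large $n$, for each $\theta<1$. Put $G(z)=\Gamma(z)^+/\rho$, so that $G(z)\le w^-$.

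Fix a perpetual flow from $s$. Choose $z(0)$ binding at $s$ with $\varepsilon\mathbf 1\le z(0)\le w^-$, where $\varepsilon>0$, and put $z(t+1)=G(z(t))$. These vectors are positive. By Lemma 2(c), $z(t)$ is binding at $s(t)$ and $X(t)$ conforms to $\Gamma(z(t))$.

*The orbit stays away from zero.* Since $a_n\ge\rho^n$, there is an optimal vector on $\mathcal N^n$ with opening $\varepsilon\mathbf 1$ and closing norm at least $\varepsilon\rho^n/2$. Truncation by the ceiling preserves these properties. After truncating, divide its period $k$ by $\rho^k$. Induction using (9) shows that the result is at most $\Gamma(z(k))$. Therefore $\|z(n)\|\ge\varepsilon/2$ for every $n$.

*The limit.* By the quoted theorem, $z(kP)$ converges to some $\xi$, with $P\le3^d$. We have just shown that $\xi\ne0$. The price vectors

$$\bigl(\Gamma(z(kP)),\ \rho\,\Gamma(z(kP+1)),\ \dots,\ \rho^{P-1}\Gamma(z(kP+P-1))\bigr)$$

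on $\mathcal N^P$ converge, by continuity, to a vector $Y$ with $Y^-=\xi$ and $Y^+=\rho^P\xi$. A branch that is inactive or hyperactive for $Y$ has the same state for all large $k$. Hence the perpetual flow, taken in blocks of $P$ periods, eventually conforms to $Y$. Lemma 5(b) applies to $\mathcal N^P$. ∎

Lemmas 7 and 8 complete the induction.

It remains to count the period. Each inductive step groups at most $2^d\cdot3^d$ periods into one. It then reaches a stationary flow, or divides the stocks between two smaller networks, or removes a balanced part containing at least one stock. There are $O(d)$ steps in all, and at most $d$ balanced parts, each contributing a factor $2^{O(d^2)}$. The product of all these factors is $2^{O(d^3)}$. This proves Theorem 1.

## APPENDIX B. PROOF OF THE ALGORITHM

We first define the double, using the device of Hochbaum [10].

We may assume exact conservation. Indeed, disposal at a closing node can be postponed to the following opening node. Disposal at any other node can be represented by a loop of gain $1/2$ and sufficiently large capacity.

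Replace every node $v$ by nodes $v_+$ and $v_-$, with supplies $b_v$ and $-b_v$. Replace the stock $s$ by $(s,-s)$. A coefficient $\alpha$ of $X_e$ at $v$ becomes $\alpha$ at $v_+$ and $-\alpha$ at $v_-$. Each end of $e$ thus yields one positive and one negative coefficient.

Divide these four coefficients between two new variables in $[0,M_e]$. Each variable receives the positive coefficient from one end and the negative coefficient from the other. After rescaling, each is a branch of positive gain. The *double* is this network, with disposal allowed.

**LEMMA 9.** *The original network has a perpetual flow from $s$ if and only if its double has one from $(s,-s)$.*

Given an original flow, set both new variables equal to $X_e$.

For the converse, fix a horizon $n$. By duality, the exact equations are solvable, with free closing stock, precisely when $y^-\cdot s+c_n(y)\ge0$ for every *real* vector $y$ with $y^+=0$.

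Given such a vector, price $v_+$ at $\max(0,y_v)$ and $v_-$ at $\max(0,-y_v)$. The supply and stock terms are unchanged. For a branch $e$, put $p=-y_{u(e)}$ and $q=K_ey_{v(e)}$. Checking the signs of $p$ and $q$ gives

$$\max(0,p+q)=\max\bigl(0,\max(0,p)+\min(0,q)\bigr)+\max\bigl(0,\min(0,p)+\max(0,q)\bigr).$$

Thus the two new branches contribute to (3) exactly what $e$ did. The required inequality follows from feasibility of the double. Every finite horizon is therefore feasible, and compactness gives a perpetual flow. ∎

Both answers of the algorithm are now seen to be correct. If there is no perpetual flow, Step 2 eventually fails, by compactness. If there is one, Theorem 1 gives an eventually periodic flow for the network produced by Step 1. For every sufficiently large multiple $n$ of its period, $s(n)=s(2n)$, so Step 3 succeeds. This proves Theorem 2.

## APPENDIX C. PROOF THAT THE BUDGET PROBLEM IS UNDECIDABLE

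Three ingredients are familiar. These are the Cantor-set coding of a tape [13], the copying of a bit by saturating branches [8], and the use of heavy discounting to make prescribed dynamics optimal [3]. The difficulty here is to make the cost of a correct computation known in advance, while using every variable in at most two equations. We do this with a stock that forecasts the bits still to be read.

### The machine

We use a finite control with state set $Q$ and three stacks of bits, numbered $j=0,1,2$ and padded with zeros. In state $q$ the machine reads the top bit of stack $j(q)$, and this bit determines the next state. It also applies to each stack an operation depending only on $q$: do nothing, push a specified bit, or pop a specified bit. It pops a bit only when that bit is on top, which it ensures by reading first.

Initially stacks 1 and 2 contain only zeros, and stack 0 holds a self-delimiting input word. The machine first consumes this word, and never afterward changes stack 0. It then simulates a universal Turing machine on the other two stacks. Its halting state is absorbing. Whether it halts on a given input is undecidable.

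Represent a stack $d_1d_2\dots$ by $r=\sum_k2d_k3^{-k}$. Then $r\le1/3$ when the top bit is 0, and $r\ge2/3$ when it is 1. The operation in state $q$ has the form $r\mapsto a_{jq}r+\beta_{jq}$, with $a_{jq}\in\{1/3,1,3\}$.

Stars denote values in the true computation. Thus $p_q^*(t)$ indicates its state, $r_j^*(t)$ and $z_j^*(t)$ are its stacks and top bits, and $a_j^*(t),\beta_j^*(t)$ describe its operations. For $\delta\le1/6$, define the *forecast* as the bounded solution of

$$\pi_j^*(t)=z_j^*(t)+\delta a_j^*(t)\pi_j^*(t+1). \tag{10}$$

It satisfies $0\le\pi_j^*\le2$ and $0\le\pi_j^*-z_j^*\le1$. Stack 0 soon contains only zeros, so $\pi_0^*(0)$ is a rational number computable from the input.

### The network

We describe one period by linear equations. Each opening stock appears in one equation, which contains no other stock. Each closing stock is defined by one equation. Every other variable is bounded and appears in at most two equations.

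Such a system is a network with gains and exact conservation. If necessary, replace a variable $X\in[0,M]$ by $M-X$ to give it a negative coefficient, and rescale it. A variable appearing once becomes a loop. These substitutions change the total cost by a known rational constant, which can be absorbed in the budget.

Variables other than stocks lie in $[0,1]$ unless stated otherwise. We use two devices.

*Copying.* The equation $mx=x^1+\dots+x^m$ makes $m$ copies of $x$. If $x^*\in\{0,1\}$, every copy lies within $m|x-x^*|$ of $x^*$.

*Switching.* To switch an amount $\xi$ by controls $(\gamma_q)$, impose

$$\xi=\sum_qu_q,\qquad u_q+v_q=\gamma_q,\qquad v_q+\xi_q=\gamma_q, \tag{11}$$

using a fresh copy for each appearance of a control. The $\xi_q$ are the outputs. Suppose all control copies are within $\eta$ of the indicator of $q^*$. Then $u_q,\xi_q\le\eta$ for $q\ne q^*$, and so $\xi_{q^*}=\xi+O(\eta)$. With exact controls, (11) is solvable for every $\xi\in[0,1]$.

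The stocks are $p_q$ for $q\in Q$, and $r_j,\pi_j,h_j$ for $j=0,1,2$. A period consists of the following equations.

1. Introduce variables $z_j$. Make as many copies of each $p_q$ and $z_j$ as are needed below.

2. Write $r_j=r_j'+r_j''$, with both parts in $[0,1/2]$. Switch $r_j'+r_j''$ by $(p_q)$, with outputs $r_{jq}$. The closing value of $r_j$ is $\sum_q(a_{jq}r_{jq}+\beta_{jq}p_q)$, using copies of the $p_q$.

3. Write $h_j=h_j'+h_j''$, with both parts in $[0,2]$. The closing value of $h_j$ is zero. Switch $\pi_j+h_j'-z_j$ by $(p_q)$, with outputs $\pi_{jq}$. Here $z_j$ is the variable itself, not a copy. The closing value of $\pi_j$ is $\sum_q\pi_{jq}/(\delta a_{jq})$.

4. For each $q$, switch a copy of $p_q$ by $(1-z_{j(q)},z_{j(q)})$, with outputs $f_{q0},f_{q1}$. The closing value of $p_{\tilde q}$ is the sum of the outputs whose state and bit lead to $\tilde q$.

The stated limits on appearances hold by inspection. Let $\chi$ be one more copy of the indicator of the halting state. The cost of a period is

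$$\chi+\sum_j\Bigl(r_j''+\tfrac12z_j-\sum_q\frac{\beta_{jq}}{a_{jq}}\pi_{jq}\Bigr). \tag{12}$$

The opening values of $p$ and $r$ are the true ones. Set $\pi_0=\pi_0^*(0)$ and $h_0=0$. For $j=1,2$, set $\pi_j=0$ and $h_j=2$, which allows the flow to choose those two forecasts initially. The budget is

$$\kappa=\pi_0^*(0)\,r_0^*(0).$$

Only the opening stock and the budget depend on the input.

**LEMMA 10.** *For all sufficiently small $\delta$, independently of the input, a perpetual flow exists and every perpetual flow costs at least $\kappa$. The cost $\kappa$ is attained exactly when the machine never halts.*

The true computation gives a perpetual flow. Take $h_j'(0)=\pi_j^*(0)$ for $j=1,2$, and always take $r_j''=\max(0,r_j^*-1/2)$. Equation (10) supplies the forecast equations.

Now take any perpetual flow, and define its errors at time $t$ by

$$e_t=\sum_j|z_j-z_j^*|,\qquad\varepsilon_t=\sum_q|p_q-p_q^*|+\sum_j|r_j-r_j^*|.$$

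The estimates for copying and switching give

$$\varepsilon_0=0,\qquad\varepsilon_{t+1}\le\Lambda(\varepsilon_t+e_t). \tag{13}$$

Here $\Lambda\ge1$, and all constants implied below, depend only on the machine. In particular they do not depend on $\delta$.

Fix a stack and omit its index. Put $\hat\pi=\pi+h'$, noting that $h'=0$ after the first period. The forecast switch is controlled only by the $p_q$. Therefore

$$\delta a^*(t)\hat\pi(t+1)=\hat\pi(t)-z(t)+O(\varepsilon_t),$$

and the last term for this stack in (12) is $-\delta\beta^*(t)\hat\pi(t+1)+O(\varepsilon_t)$.

Put $D_t=\hat\pi(t)r^*(t)$. Since $r^*(t+1)=a^*(t)r^*(t)+\beta^*(t)$,

$$D_t-\delta D_{t+1}=z(t)r^*(t)-\delta\beta^*(t)\hat\pi(t+1)+O(\varepsilon_t).$$

Also $r''\ge\max(0,r^*-1/2)-\varepsilon_t$. The cost for this stack in period $t$ is thus at least

$$\max(0,r^*-\tfrac12)-z(r^*-\tfrac12)+D_t-\delta D_{t+1}-O(\varepsilon_t). \tag{14}$$

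The first two terms together equal $|z-z^*|\,|r^*-1/2|$, which is at least $|z-z^*|/6$.

Multiply by $\delta^t$ and sum over periods and stacks. The bounded terms $D_t$ telescope to $\kappa$, because $r_1^*(0)=r_2^*(0)=0$. After enlarging $\Lambda$, the total cost is at least

$$\kappa+\sum_t\delta^t\bigl(\chi(t)+e_t/6-\Lambda\varepsilon_t\bigr).$$

Take $\delta\le1/(24\Lambda^2)$. Then (13) gives $\sum_t\delta^t\varepsilon_t\le2\delta\Lambda\sum_t\delta^te_t$. Hence the cost is at least

$$\kappa+\sum_t\delta^t\bigl(\chi(t)+e_t/12\bigr).$$

If it equals $\kappa$, then every $e_t$ and every $\chi(t)$ vanishes. By (13) the flow follows the true computation, which therefore never halts. Conversely, for the true flow (14) is exact and has no error term. If the machine never halts, that flow costs exactly $\kappa$. ∎

Two adjustments finish the proof.

To obtain a prescribed rational discount factor $\delta_0\in(0,1)$, build the network with $\delta=\delta_0^m$ for a sufficiently large $m$. Pass each closing stock unchanged through $m-1$ further periods before using it, and give all the delay stages the same opening stock. The result is $m$ independent, interleaved copies of the problem. Its budget is $\kappa(1+\delta_0+\dots+\delta_0^{m-1})$.

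To make the gains positive, form the double of Appendix B, but retain exact conservation. Charge each new variable half the original unit cost. An original flow gives a doubled flow of the same cost. Conversely, subtracting the equation at $v_-$ from that at $v_+$ shows that the averages of the paired variables form an original flow, again of the same cost. This proves Theorem 3.
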